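# Why On-Policy Distillation Can Fail with a Strong Learning Signal: The Recovery Radius of Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

On-policy distillation (OPD) is usually analyzed as a gradient flow and trained with Adam. We ask whether this substitution is harmless in the most favorable setting: the representation is frozen, the teacher lies in the student's parameter space, and the Fisher matrix is well conditioned. Gradient flow then recovers the teacher from a distance that does not depend on the response length $M$. We prove that, in continuous time, the worst-case recovery radius of Adam is $\Theta(M^{-1/2}+\epsilon)$, where $\epsilon$ is its denominator offset. The law is uniform in the batch size and in the memory of the second-moment estimate. We also construct a three-parameter student whose loss, under Adam's small-learning-rate flow, rises from $O(1/M)$ to a constant and stays there forever. Throughout this failure, the learning signal stays strong and the usual occupancy diagnostic reports no cancellation.

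## 1 Introduction

On-policy distillation is a standard stage of language-model post-training, in which a teacher supervises the prefixes that the student samples (Agarwal et al., 2024). The update treats those prefixes as fixed data. It is therefore not the gradient of the loss being logged.

Zhao et al. (2026) study the consequences through the flow $\dot\theta=-g$, where $g$ is this detached gradient. They factor the decay rate of the loss into a *learning signal* $\mu$ and an *occupancy factor* $1+\alpha$, and they measure both to diagnose plateaus. They also prove a local recovery guarantee for nearby teachers, and observe that representations barely move. As they note, their experiments use AdamW, which the flow does not model.

On fixed data, this gap does not affect whether the loss falls in continuous time. Adam divides each coordinate of a gradient by a positive number, and the result is still a descent direction. That argument is unavailable for a detached gradient. We therefore ask:

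<div align="center"><em>Can Adam lose a nearby teacher while the learning signal stays strong and the occupancy factor stays positive?</em></div>

It can, and we determine how near the teacher must be to prevent it. Our contributions are as follows:

- We prove that the Adam flow recovers every teacher within distance $c(M^{-1/2}+\epsilon)$, for every batch size and second-moment memory (Section 4).
- We show that this radius is optimal up to constants, even if the second-moment estimate never forgets (Section 4).
- We construct a permanent plateau along which $\mu$ and $1+\alpha$ stay above a positive constant. It is reached from more than 99% of initial directions (Section 5).

## 2 Related Work

**On-policy distillation and its failures.** Besides Zhao et al. (2026), Strauss et al. (2026) establish vanishing gradients for reverse-KL objectives. Hong et al. (2026) separate changes in predictions from changes in visited prefixes, and Zhang et al. (2026) study states where the student barely covers the teacher. These analyses use plain gradient updates. Instability under policy-dependent data is known in imitation learning (Cheng and Boots, 2018) and performative prediction (Perdomo et al., 2020). Dong et al. (2023) obtain regions of attraction by treating the omitted gradient as a perturbation, as we do in Appendix B. In our instances the detached gradient flow always converges, so the instability requires the optimizer.

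**Dynamics of adaptive optimizers.** Continuous-time models of Adam (Kingma and Ba, 2015) are developed by Barakat and Bianchi (2021) and Dereich and Jentzen (2024). The closest negative result is that of Reddi et al. (2018). We use their observation that normalization lets small harmful gradients outweigh large helpful ones. A related instability of sign-based adaptive filters is studied by Sethares et al. (1988).

The examples of Reddi et al. use an external gradient sequence chosen after the hyperparameters. On a fixed finite-sum problem, a large $\beta_2$ restores convergence to a neighborhood of the critical points (Zhang et al., 2022). Our instances are fixed before the memory and batch size are chosen. Every per-prefix loss is minimized at the same teacher, and the student's own sampling produces the harmful sequence.

## 3 Preliminaries

### 3.1 On-policy distillation

**Notation.** Prompts follow a fixed finite distribution. A response has at most $M$ tokens from a finite vocabulary and ends by a fixed stopping rule. At a prefix $s$, let $\ell(\theta;s)=D_{\rm KL}(\pi_\theta(\cdot\mid s)\Vert\pi_T(\cdot\mid s))$. Let $\widehat{\mathcal L}$ be the mean of $\ell$ over the prefixes of one student response, and let $\Psi$ be the gradient of that response's log-probability. Following Zhao et al. (2026), set $\mathcal L=\mathbb E\widehat{\mathcal L}$ and

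$$
g=\mathbb E\nabla\widehat{\mathcal L},\qquad h=\mathbb E[\widehat{\mathcal L}\,\Psi],\qquad \mu=\frac{\|g\|^2}{2\mathcal L},\qquad \alpha=\frac{\langle h,g\rangle}{\|g\|^2}.
$$

Then $\nabla\mathcal L=g+h$, and gradient flow satisfies $\dot{\mathcal L}=-2\mu(1+\alpha)\mathcal L$.

**Frozen representations.** The logits are affine in $\theta\in\mathbb R^d$, and the teacher has parameters $\theta_T$. With $e=\theta-\theta_T$,

$$
\pi_\theta(a\mid s)\propto\pi_T(a\mid s)\exp\langle\varphi(s,a),e\rangle,\qquad \|\varphi(s,a)-\varphi(s,a')\|\le1 .
$$

Let $F_s(\theta)$ be the covariance of $\varphi(s,\cdot)$ under the student. Let $\widehat H$ be its mean along a response, and let $H=\mathbb E\widehat H$ be the Fisher matrix. For $0<\lambda\le1$, the class $\mathcal C(d,\lambda,M)$ consists of the instances with $H(\theta)\succeq\lambda I$ whenever $\|e\|\le1$. We write $\rho=\|e(0)\|$.

### 3.2 The Adam flow

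A minibatch gradient $\widehat g$ averages $\nabla\widehat{\mathcal L}$ over $b$ independent responses. We allow $b=\infty$, meaning $\widehat g=g$. Put $S_j=\mathbb E\,\widehat g_j^{\,2}$. For $\epsilon>0$, the *Adam flow* is

$$
\dot\theta_j=-\frac{g_j(\theta)}{\sqrt{v_j}+\epsilon},\qquad
v_j(t)=\frac{\int_0^t\exp(t'/\tau)\,S_j(\theta(t'))\,dt'}{\int_0^t\exp(t'/\tau)\,dt'}. \tag{3.1}
$$

This models bias-corrected Adam with a small learning rate $\eta$, fixed $\beta_1$, and memory $\tau=\eta/(1-\beta_2)$. We allow all $\tau\in[0,\infty]$, and set $v_j(t)=S_j(\theta(t))$ when $t=0$ or $\tau=0$. The case $\tau=\infty$ describes runs much shorter than $1/(1-\beta_2)$ steps.

If both $\beta_1$ and $\beta_2$ stay fixed as $\eta\to0$, the corresponding model is the *fixed-$\beta$ flow* (Dereich and Jentzen, 2024):

$$
\dot\theta_j=-\mathbb E\,\frac{(1-\beta_1)\sum_{i\ge0}\beta_1^iX_i}{\sqrt{(1-\beta_2)\sum_{i\ge0}\beta_2^iX_i^2}+\epsilon}, \tag{3.2}
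$$

where the $X_i$ are independent copies of $\widehat g_j$ at the current $\theta$.

Solutions exist by Peano's argument, and our statements hold for every $C^1$ solution. Weight decay is zero unless stated otherwise. Norm clipping at 1 is inactive on $\|e\|\le1$ by Lemma A.1.

## 4 The Recovery Radius of Adam

A solution *recovers* the teacher if it stays in $\|e\|<1$ and converges to $\theta_T$. The *recovery radius* $\rho_\star$ is the largest number in $[0,1]$ such that every solution with $\rho<\rho_\star$ recovers the teacher, on every instance in $\mathcal C(d,\lambda,M)$.

### 4.1 Recovery Independent of the Response Length

Neither on-policy sampling nor coordinatewise normalization is harmful alone.

**Proposition 4.1 (Baselines).** *Consider an instance in $\mathcal C(d,\lambda,M)$.*

1. *Gradient flow recovers the teacher whenever $\rho<1$. So does Eq (3.1) if each $v_j$ is replaced by the mean of $v_1,\dots,v_d$.*
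2. *Suppose responses are instead drawn from a fixed law under which $\mathbb E\widehat H\succeq\lambda I$ on $\|e\|\le1$. Then Eq (3.1) recovers the teacher whenever $\rho<\sqrt{\lambda/3}$.*

The proof is given in Appendix A.

### 4.2 The Sharp Radius

When the two are combined, the radius shrinks with the response length.

**Theorem 4.2 (Recovery radius).** *For every memory $\tau\in[0,\infty]$ and every batch size, the Adam flow satisfies*

$$
\rho_\star\ge\min\Big\{1,\ \max\Big\{\frac{\lambda^5}{60\sqrt{dM}},\ \frac{\lambda\epsilon}{2}\Big\}\Big\}.
$$

*Conversely, there is an absolute constant $d_0$ such that, for every $d\ge d_0$, there are $\lambda_d,C_d>0$ with*

$$
\rho_\star\le C_d\,(M^{-1/2}+\epsilon)
$$

*for all $\lambda\le\lambda_d$ and all $M,\epsilon,\tau,b$.*

The two bounds are proved in Appendices B and D.

Since $\mathcal L\asymp\|e\|^2$, the threshold $\rho\asymp M^{-1/2}$ means $M\mathcal L\asymp1$. For negligible $\epsilon$, closeness must therefore be measured per response. A small loss per token is not enough.

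The reason for this scale is statistical. A response of length $M$ reveals the parameters that generated it to accuracy about $M^{-1/2}$. Later features can depend on that information, and can produce essentially any detached gradient with $\langle g,e\rangle>0$ (Lemma C.1). That inequality suffices for gradient flow. Under Adam, one coordinate with a large gradient can secure it while others, with tiny gradients, move away at full speed. The upper bound lets the coordinates take turns in this role until the student leaves the unit ball.

## 5 Loss Plateaus without Learning-Signal Collapse

When the learning rate tends to zero with the other hyperparameters fixed, the failure can be permanent. Three parameters suffice.

**Theorem 5.1 (A plateau with positive diagnostics).** *There are absolute constants $c,C,\lambda>0$ with the following property. For every $0<\rho\le1/200$, some instance in $\mathcal C(3,\lambda,C\rho^{-2})$ with a binary vocabulary satisfies both statements below.*

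1. *On the shell $\rho/30\le\|e\|\le1$, we have $\mu\ge c$ and $1+\alpha\ge c$.*
2. *Let $\epsilon\le c\rho$ and let $b$ be arbitrary. Consider Eq (3.1) with $\tau=0$, or Eq (3.2) with any $0\le\beta_1\le\beta_2<1$. From more than 99% of the sphere $\|e\|=\rho$, every solution stays in the shell forever, and*
$$
c\min\{1,\rho+t\}^2\le\mathcal L(\theta(t))\le C\min\{1,\rho+t\}^2\qquad(t\ge0).
$$

*Statement 2 still holds after adding a weight-decay term $-\lambda_{\rm wd}\theta$ with $\lambda_{\rm wd}(1+\|\theta_T\|)\le c$.*

The proof is given in Appendix E. Because the vocabulary is binary, top-$K$ truncation with $K\ge2$ changes nothing.

**What the diagnostics miss.** For an update $\dot\theta=-u$,

$$
\dot{\mathcal L}=-\langle g,u\rangle(1+\alpha_u),\qquad \alpha_u=\frac{\langle h,u\rangle}{\langle g,u\rangle}.
$$

On the plateau with $\tau=0$ and no weight decay, $\langle g,u\rangle$ is bounded away from zero and $\mathcal L$ is bounded. The time average of $1+\alpha_u$, weighted by $\langle g,u\rangle$, therefore tends to zero. Occupancy cancels all progress along the actual update, although $1+\alpha\ge c$ at every checkpoint.

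Zhao et al. (2026) report a stalled run with a roughly stable estimate of $\|g\|^2$ and a positive occupancy factor at 19 of 20 checkpoints. We do not claim that our mechanism caused that plateau. Theorem 5.1 shows that such readings alone do not exclude occupancy cancellation. A direct test would compare $h$ with the optimizer's step.

## 6 Conclusion

Replacing Adam by gradient flow can reverse the predicted outcome of OPD, even for a realizable teacher and a well-conditioned frozen student. Adam's worst-case recovery radius has order $M^{-1/2}+\epsilon$, and neither larger batches nor a longer memory improves that order. Fixing the sampler or sharing one second moment across coordinates removes the dependence on $M$.

Our results concern continuous-time models and specially constructed features. The dimension $d_0$ is very large in our proof, and the dependence on $d$ and $\lambda$ is not optimized. How often pretrained representations produce this feedback remains an empirical question.

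## A OPD calculus and second-moment estimates

**Lemma A.1 (Frozen-representation identities).** *For an instance in $\mathcal C(d,\lambda,M)$ and $\|e\|\le1$,*

$$
g=He,\qquad \|\widehat g\|\le\|e\|,\qquad \tfrac\lambda6\|e\|^2\le\mathcal L\le\tfrac12\|e\|^2,
$$

$$
\|h\|\le\tfrac12\sqrt M\|e\|^2,\qquad \|\nabla g-H\|_{\rm op}\le2\sqrt M\|e\|.
$$

*In particular, $\mu\ge\lambda^2$ for $e\ne0$.*

*Proof.* The token score $\psi=\varphi-\mathbb E\varphi$ has norm at most 1, so $F_s\preceq I$. The student–teacher log-ratio equals $\langle\varphi,e\rangle$ up to a constant in the token. Hence $\nabla\ell=F_se$, which gives the first two claims and

$$
\ell(\theta;s)=\int_0^1t\,e^\top F_s(\theta_T+te)\,e\,dt.
$$

Along this segment, token probabilities are at least $\exp(-1)$ times their values at $\theta$. A variance is the minimum mean squared deviation from a constant, so $F_s(\theta_T+te)\succeq F_s(\theta)/3$. The loss bounds follow.

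The response score $\Psi$ is a sum of at most $M$ martingale differences of norm at most 1. Thus $\mathbb E\langle\Psi,u\rangle^2\le M$ for unit $u$. Together with $\widehat{\mathcal L}\le\|e\|^2/2$, this bounds $h$. Finally,

$$
(\nabla g-H)u=\mathbb E[(\partial_u\widehat H)e]+\mathbb E[\widehat He\,\langle\Psi,u\rangle],
$$

and $\partial_uF_s=\mathbb E[\psi\psi^\top\langle\psi,u\rangle]$ has norm at most 1. ∎

*Proof of Proposition 4.1.* Part 1 is the standard variational-coherence argument (Zhou et al., 2020). Gradient flow satisfies $\frac d{dt}\|e\|^2\le-2\lambda\|e\|^2$. A shared second moment divides this rate by a positive scalar that is at most $1+\epsilon$.

In part 2, $g$ is the gradient of the fixed-sampler loss, and the first three claims of Lemma A.1 still hold. Inside the ball, that loss has derivative at most $-\lambda^2\|e\|^2/(1+\epsilon)$. It therefore decays exponentially, and $\|e\|^2\le3\rho^2/\lambda<1$. ∎

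The last inequality below is a continuous form of a standard logarithmic bound for adaptive methods (see Défossez et al., 2022).

**Lemma A.2 (Bounds valid for every memory).** *Along Eq (3.1), for $0\le t'<t$,*

$$
\frac{t-t'}t\min_{[t',t]}S_j\le v_j(t)\le\max_{[0,t]}S_j. \tag{A.1}
$$

*If $t'v_j(t')>0$, then*

$$
\int_{t'}^t\dot e_j^{\,2}\le(t-t')+t\log^+\frac{t\,v_j(t)}{t'\,v_j(t')}. \tag{A.2}
$$

*Proof.* Both claims are immediate for $\tau=0$. Otherwise, Eq (A.1) holds because the averaging weights are nondecreasing in time.

Let $W(t)$ be the denominator of $v_j(t)$ in Eq (3.1). Then $W/\dot W\le\min\{t,\tau\}$ and $\dot W/W\le1/\tau+1/t$. Moreover,

$$
\dot e_j^{\,2}\le\frac{S_j}{v_j}=\frac W{\dot W}\,\frac d{dt}\log(Wv_j).
$$

Since $Wv_j$ is nondecreasing, the integral is at most

$$
\min\{t,\tau\}\Big(\frac{t-t'}\tau+\log\frac{t\,v_j(t)}{t'\,v_j(t')}\Big).
$$

This implies Eq (A.2). ∎

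## B Recovery bound

We prove the lower bound of Theorem 4.2. Write $D_j=\sqrt{v_j}+\epsilon$. By Lemmas A.1 and A.2, $D_j(t)\le\epsilon+\max_{[0,t]}\|e\|$. If $\rho=0$, the solution is stationary because $\|\dot e\|\le\|e\|/\epsilon$. Assume $0<\rho<1$.

**Case 1: $\rho\le\lambda\epsilon/2$.** Until $\|e\|$ reaches $\min\{1,3\rho/2\}$, we have $0\le1/\epsilon-1/D_j\le3\lambda/(4\epsilon)$. Hence

$$
\langle e,\dot e\rangle\le-\frac{\langle e,g\rangle}\epsilon+\frac{3\lambda}{4\epsilon}\|e\|\|g\|\le-\frac\lambda{4\epsilon}\|e\|^2,
$$

and the distance decays exponentially.

**Case 2: $\lambda\epsilon/2<\rho\le\lambda^5/(60\sqrt{dM})$.** Work up to the first time that $\|e\|=R:=2\rho/\sqrt\lambda$. Here $2\sqrt MR\le\lambda/2$. By Lemma A.1, the Jacobian $A=\nabla g$ satisfies

$$
A+A^\top\succeq\lambda I,\qquad \|A\|_{\rm op}\le2.
$$

Also $D_j\le R+\epsilon\le4\rho/\lambda$.

*Average speed.* Put $u_j=g_j/D_j=-\dot e_j$, and let $\bar u_j=\operatorname{sign}(u_j)(|u_j|-1)_+$ be its excess over unit speed. If $\tau=0$, then $\bar u=0$. Otherwise consider

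$$
P=\sum_j\frac{(|g_j|-D_j)_+^2}{D_j},\qquad \frac{\partial P}{\partial g_j}=2\bar u_j,\qquad \frac{\partial P}{\partial D_j}=-(u_j^2-1)_+.
$$

We have $P(0)=0$. The function $P$ is $C^1$ for $t>0$, because $v_j>0$ wherever $g_j\ne0$.

If $|u_j|>1$, then $S_j\ge g_j^2>v_j$, so $\dot D_j\ge0$. The changes in $D$ therefore cannot increase $P$. Using $\dot g=-Au$ and $\|u-\bar u\|\le\sqrt d$,

$$
\dot P\le-2\bar u^\top Au\le-\lambda\|\bar u\|^2+4\sqrt d\,\|\bar u\|\le-\frac\lambda2\|\bar u\|^2+\frac{8d}\lambda.
$$

Since $P\ge0$, we obtain $\int_0^t\|\bar u\|^2\le16d\,t/\lambda^2$. By Cauchy–Schwarz,

$$
\int_0^t\|u\|\le\frac{5\sqrt d}\lambda\,t. \tag{B.1}
$$

*Loss decay.* Lemma A.1 gives

$$
\dot{\mathcal L}=-\langle g,u\rangle-\langle h,u\rangle\le\Big(-\frac{\lambda^3}{2\rho}+\frac{3\sqrt M}\lambda\|u\|\Big)\mathcal L.
$$

By Eq (B.1), Grönwall's inequality and the bound on $\rho$,

$$
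\mathcal L(\theta(t))\le\mathcal L(\theta(0))\exp\big(-\lambda^3t/(4\rho)\big).
$$

Thus $\|e\|^2\le3\rho^2/\lambda<R^2$. The solution never reaches radius $R$, and it converges to the teacher. ∎

## C Realizing a prescribed detached gradient

The following construction adapts Bernstein's probabilistic proof of the Weierstrass approximation theorem.

**Lemma C.1 (Realization).** *Let $G:\mathbb R^d\to\mathbb R^d$ be Lipschitz, with $G(0)=0$ and $0<4\|G(e)\|^2\le\langle G(e),e\rangle$ for $e\ne0$. Let $n\ge1$ and $1/\kappa\ge2$ be integers. There is a binary instance in $\mathcal C(d,\kappa/(6d),dn/\kappa)$ such that, for $\|e\|\le1$ and every batch size,*

$$
\big(\mathbb E\|\widehat g-G(e)\|^2\big)^{1/2}\le\mathcal E:=C\big(\kappa\|e\|+n^{-1/2}\big). \tag{C.1}
$$

*In particular, $|g_j-G_j|\le\mathcal E$ and $\big|\sqrt{S_j}-|G_j|\big|\le\mathcal E$. If also $\langle G(e),e\rangle\equiv\nu^2\|e\|^2$, then*

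$$
\|\nabla\mathcal L-\nabla Q\|\le\mathcal E,\qquad Q(e)=\log\cosh(\nu\|e\|). \tag{C.2}
$$

*The constant $C$ depends only on $d$ and the Lipschitz constant of $G$.*

*Proof.* Use one prompt, the vocabulary $\{0,1\}$, and responses of length $dn/\kappa$. Let $\sigma$ be the logistic function.

The first $dn$ tokens form $d$ blocks of length $n$. In block $j$, the logit of token 1 is $e_j$. Since $\sigma'\ge1/6$ on $[-1,1]$, these tokens ensure $\widehat H\succeq\frac\kappa{6d}I$ for every response.

Let $\widehat p_j$ be the frequency of ones in block $j$, and let $w_j$ be $\sigma^{-1}(\widehat p_j)$ clipped to $[-2,2]$. All remaining tokens have logit

$$
\langle f(w),e-w\rangle,\qquad f(w)=\frac{2G(w)}{\sqrt{\langle G(w),w\rangle}},\qquad f(0)=0.
$$

The vector $w$ is a function of the prefix, so this logit is affine in $\theta$. The hypothesis on $G$ gives $\|f\|\le1$.

Write $\Lambda(e,w)$ for the KL at such a prefix. Then

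$$
\nabla_e\Lambda=\sigma'(\langle f,e-w\rangle)\,\langle f,e\rangle f,
$$

which equals $G(w)$ at $e=w$. The Hessian in $e$ is bounded on $[-2,2]^d$, and $G$ is Lipschitz. Hence $\nabla_e\Lambda=G(e)+O(\|w-e\|)$.

With $p_j=\sigma(e_j)$, Taylor expansion gives

$$
w_j-e_j=\frac{\widehat p_j-p_j}{\sigma'(e_j)}+O\big((\widehat p_j-p_j)^2\big). \tag{C.3}
$$

Thus $\mathbb E\|w-e\|^2=O(1/n)$. The initial blocks form a fraction $\kappa$ of the response and change its gradient by $O(\kappa\|e\|)$. This proves Eq (C.1) for $b=1$, and convexity extends it to all $b$.

For Eq (C.2), the loss of a response depends on the sampled tokens only through $w$. Therefore $h=(1-\kappa)\mathbb E[\Lambda(e,w)Z]$, where $Z=n(\widehat p-p)$ is the score of the initial blocks. Direct computation gives $\Lambda(w,w)=\log\cosh(\langle f,w\rangle/2)=Q(w)$. Hence

$$
\begin{aligned}
\Lambda(e,w)&=Q(w)+\langle G(w),e-w\rangle+O(\|w-e\|^2)\\
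&=Q(e)+\langle\nabla Q(e)-G(e),w-e\rangle+O(\|w-e\|^2).
\end{aligned}
$$

By Eq (C.3) and $\mathbb E\|\widehat p-p\|^3=O(n^{-3/2})$,

$$
\mathbb EZ=0,\qquad \mathbb E[Z(w-e)^\top]=I+O(n^{-1/2}),\qquad \mathbb E\big[\|Z\|\,\|w-e\|^2\big]=O(n^{-1/2}).
$$

Thus $h=(1-\kappa)(\nabla Q-G)+O(n^{-1/2})$. Adding $g$ proves the claim. ∎

## D Escape for every second-moment memory

**Proposition D.1.** *For every sufficiently large $d$, there are $\lambda_d,c_d,K_d>0$ with the following property. For each $\rho\in(0,1)$, some instance in $\mathcal C(d,\lambda_d,K_d\rho^{-2})$ has a starting point at distance $\rho$ from which every solution of Eq (3.1) reaches $\|e\|=1$ before time 2. This holds for all $\tau$, all $b$, and all $\epsilon\le c_d\rho$.*

The upper bound of Theorem 4.2 follows by taking $\rho=C_d(M^{-1/2}+\epsilon)$ with $C_d\ge\max\{\sqrt{K_d},1/c_d\}$. If this $\rho$ is at least 1, the bound is trivial.

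*Proof.* Constants $c,C$ without a subscript are absolute. Let $J=d-1$ be large and put $\delta=J^{-2}$. Write $e=(x,y_1,\dots,y_J)$, giving $x$ the index 0. Start every coordinate at $x_0=\rho/\sqrt d$.

**The field.** The coordinate $x$ serves as a clock. For $x>0$, define

$$
\phi=\sqrt J\log(x/x_0),\qquad \chi_j=\big(1-\operatorname{dist}(\phi,\,j+J\mathbb Z)\big)_+,
$$

$$
G^\circ=x\,(-\delta,\ \chi_1-\delta,\ \dots,\ \chi_J-\delta).
$$

Set $G^\circ=0$ for $x\le0$. The $\chi_j$ sum to 1. A *turn* of coordinate $j$ is a maximal interval on which $\chi_j>0$.

The starting point lies in the interior of

$$
\mathcal R=\Big\{x\ge x_0/2,\quad 0\le y_j\le\sqrt J\,x\ \text{ for all }j,\quad \sum_j\chi_jy_j\ge x/400\Big\}.
$$

On $\mathcal R$ we have $\|e\|\le d\,x$ and

$$
\langle G^\circ,e\rangle\ge\frac{x^2}{400}-\delta(1+J^{3/2})x^2\ge\frac{\|e\|^2}{800d^2}.
$$

Define $G(0)=0$ and

$$
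G=G^\circ+\Big(\frac1{800d^2}-\frac{\langle G^\circ,e\rangle}{\|e\|^2}\Big)_+e.
$$

Then $G=G^\circ$ on $\mathcal R$, and $\langle G,e\rangle\ge\|e\|^2/(800d^2)$ everywhere. Both fields have Lipschitz constants depending only on $d$.

A small multiple of $G$ therefore satisfies the hypotheses of Lemma C.1. Apply the lemma with $n=\lceil(\kappa\rho)^{-2}\rceil$. Rescaling $g$, $\sqrt S$ and $\epsilon$ by a common factor does not change the flow. Choosing $\kappa$ and $c_d$ small in terms of $d$, we may thus assume

$$
|g_j-G^\circ_j|\le\frac{\delta x}{10},\qquad \big|\sqrt{S_j}-|G_j^\circ|\big|\le\frac{\delta x}{10},\qquad \epsilon\le\frac{\delta x}{10}
$$

on $\mathcal R\cap\{\|e\|\le1\}$. We work up to the first time that the solution reaches the boundary of this set.

**Step 1: $1/2\le\dot x\le64$.** Since $g_0<0$, the clock increases. Eq (A.1) gives $\sqrt{v_0}\le1.1\delta x$, so $\dot x\ge0.9/1.2\ge1/2$. In particular, $t\le2x(t)$.

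The other side of Eq (A.1) gives

$$
\dot x(t)\le2\,\frac{x(t)}{x(t')}\sqrt{\frac t{t-t'}}.
$$

Let $V$ be the maximum of $\dot x$ on a compact initial interval. If $x(t)\le2x_0$, take $t'=0$ to get $\dot x(t)\le4$. Otherwise choose $t'$ with $x(t')=x(t)/2$. Then $t-t'\ge x(t)/(2V)$, so $\dot x(t)\le8\sqrt V$. Hence $V\le64$.

**Step 2: each unit of $\phi$ moves $y_j$ only slightly.** For $i\ge0$, let $t_i$ be the time at which $\phi=i+\delta/2$. While $\phi\in[i,i+\delta/2]$, each $\chi_j$ lies within $\delta/2$ of 0 or 1, so $\sqrt{S_j}\ge0.4\delta x$. By Step 1, this stretch lasts at least $c\delta x/\sqrt J$. Eq (A.1) therefore yields

$$
t_iv_j(t_i)\ge cJ^{-7}x(t_i)^3,\qquad t\,v_j(t)\le Cx(t)^3.
$$

The interval $[t_i,t_{i+1}]$ lasts at most $Cx/\sqrt J$, and $x$ changes on it by the factor $\exp(J^{-1/2})$. By Eq (A.2), $\int\dot y_j^{\,2}\le Cx\log J$ on this interval. Cauchy–Schwarz shows that $y_j$ travels at most $\omega x$, where

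$$
\omega=CJ^{-1/4}\sqrt{\log J}\longrightarrow0\qquad(J\to\infty).
$$

The same bound holds on $[0,t_0]$. There each $S_j$ varies by a bounded factor, so $|\dot y_j|\le C$, and $t_0\le C\delta x$.

Summing the geometric series over these intervals gives $y_j\le x_0+C\omega\sqrt J\,x\le\sqrt J\,x/2$.

**Step 3: $y_j\ge x/300$ during every turn of $j$.** Outside its turns, $g_j<0$ and $y_j$ increases. Before its first turn, the argument of Step 1 gives $\dot y_j\ge1/2\ge\dot x/128$. That turn therefore begins with $y_j\ge x/128$.

Suppose a later turn begins at $x=X$. By induction, $y_j$ has been positive so far. The previous turn ended at

$$
x=X\exp\big(-(J-2)/\sqrt J\big)\le\delta X/4.
$$

For $x\in[X/2,X]$, all earlier values of $\sqrt{S_j}$ are consequently at most $1.1\delta x$. Eq (A.1) again gives $\dot y_j\ge1/2\ge\dot x/128$. This turn therefore begins with $y_j\ge X/256$.

Each turn meets at most four of the intervals in Step 2, and $x$ grows during it by at most the factor $\exp(2/\sqrt J)$. For large $J$, it follows that $y_j\ge x/300$ throughout the turn.

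Steps 1–3 keep the solution in the interior of $\mathcal R$. Since $x\ge x_0+t/2$, it reaches $\|e\|=1$ before time 2. ∎

## E A permanent plateau in three dimensions

Write $e=(x,y,z)$, $r=|x|+|y|$ and $m=\min\{|x|,|y|\}$. For a small absolute constant $q>0$, define

$$
k=q\cdot\operatorname{clip}_{[-1,1]}\min\{60z/r-11,\ 3-100r\},\qquad \xi=(y-kx,\ -x-ky,\ z-2m).
$$

On the $z$-axis, set $\xi=(0,0,z)$. Note that $k=q$ if $z\ge r/5$ and $r\le1/50$, while $k=-q$ if $z\le r/6$ or $r\ge1/25$.

We will arrange $\dot e_j\approx-\operatorname{sign}\xi_j$. The pair $(x,y)$ then rotates, spiraling outward when $k=q$ and inward when $k=-q$. Whenever both of these coordinates move away from the teacher, $z$ moves toward it.

### E.1 Approximate sign dynamics

**Lemma E.1.** *Let $q$ be sufficiently small and let $0<\rho\le1/200$. Suppose that a $C^1$ path satisfies, whenever $\rho/30\le\|e\|\le1$,*

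$$
|\dot e_j|\le1+q^2,\qquad |\dot e_j+\operatorname{sign}\xi_j|\le q^2\ \text{ if }\ |\xi_j|\ge q^2\|e\|. \tag{E.1}
$$

*If $\|e(0)\|=\rho$ and $|z(0)|\le10r(0)$, then the path never leaves this shell, and $\|e(t)\|\asymp\min\{1,\rho+t\}$.*

*Proof.* We derive estimates up to the first exit from the shell and then show that no exit occurs. Constants in $O(\cdot)$ do not depend on $q$.

The rules are invariant under quarter turns of $(x,y)$. Up to this symmetry, a *sweep* starts with $x>0$, $y\ge0$ and ends when $x=0$. Every sweep after the first is *full*, meaning that it starts with $y=0$.

**One sweep.** Consider a sweep that starts with $\zeta:=z/r\in[-11,11]$. Reset time to zero, and rescale space and time together so that $r(0)=1$. On $[0,2]$ we have $\|e\|\le16$ and $|x|,|y|\le4$. For $q\le1/48$, the sign rule in Eq (E.1) thus applies whenever $|\xi_j|\ge q/3$. In particular,

$$
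y\ge5q\ \Rightarrow\ \dot x=-1+O(q^2),\qquad x\ge5q\ \Rightarrow\ \dot y=1+O(q^2). \tag{E.2}
$$

If $y(0)<5q$, then $y$ reaches $5q$ within time $6q$. Both rules then apply until $x\le5q$. After that, $x$ vanishes within time $6q$, during which $y=1+O(q)$. Hence the sweep lasts $x(0)+O(q)$, and

$$
x(t)=x(0)-t+O(q),\qquad y(t)=y(0)+t+O(q),\qquad r(t)=1+O(q).
$$

The coordinate $z$ moves toward $2m$ at speed $1+O(q^2)$ whenever it is at least $q/3$ away. Since $0\le2m\le1+O(q)$,

$$
\min\{\zeta,0\}-O(q)\le z(t)\le\max\{\zeta-t,1\}+O(q). \tag{E.3}
$$

In a full sweep, $2m\ge t-O(q)$ for $t\le2/3$. Comparison with a line of slope $1-2q^2$ lying below this target gives $z(2/3)\ge\min\{\zeta,0\}+2/3-O(q)$. The speed limit then gives

$$
z(t)\ge\min\{\zeta,0\}+1/3-O(q) \tag{E.4}
$$

for the rest of the sweep.

By Eq (E.3), the first sweep ends with $|z/r|\le11$. By Eqs (E.3) and (E.4), each full sweep ends with

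$$
\min\{\zeta,0\}+1/4\le z/r\le11.
$$

The estimates therefore apply to every sweep, and $|z|\le12r$ always. After at most 46 sweeps, every sweep starts with $\zeta\ge1/4$.

**Small radii grow.** Take a full sweep with $\zeta\ge1/4$ and unscaled initial radius at most $1/100$. Then $k=q$ for $t\le q/2$. By Eq (E.4), $k=q$ also in the final stretch where $x\le5q$.

In that final stretch, $\xi_2\le-q/2$. Together with Eq (E.2), this gives $\dot y\ge1-q^2$ throughout the sweep, so $\dot r\ge-2q^2$. For $t\le q/2$, we also have $\xi_1=y-qx\le-q/3$, so $\dot r\ge2-2q^2$. The sweep multiplies $r$ by at least $1+q/2$.

**Large radii shrink.** Take a full sweep with unscaled initial radius at least $1/20$. Then $k=-q$ throughout, and $\xi_1=y+qx\ge q/2$ gives $\dot r\le2q^2$. During the last $q/2$ time units, $\xi_2=qy-x\ge q/3$, so $\dot r\le-2+2q^2$. The sweep decreases $r$.

**Conclusion.** Return to the original units. Initially, $\rho/\sqrt{101}\le r(0)<1/100$. The first 46 sweeps take time $O(\rho)$ and change $r$ by a factor $1+O(q)$. The two preceding paragraphs then give $r(0)/2\le r(t)\le0.06$ for all $t$. Consequently,

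$$
\frac\rho{30}<\frac\rho{2\sqrt{202}}\le\|e(t)\|\le0.06\sqrt{145}<1,
$$

and no exit occurs.

A sweep of initial radius $r$ lasts at most $2r$. After the first 46 sweeps, the radius therefore grows at average speed at least $q/4$ until a sweep ends above $1/100$. From then on it stays above $1/200$. This proves the lower bound on $\|e(t)\|$, and the speed limit gives the upper bound. ∎

### E.2 Adam as approximate sign descent

**Lemma E.2.** *Let $\dot\theta_j=-U_j$ be Eq (3.1) with $\tau=0$, or Eq (3.2) with $\beta_1\le\beta_2$. Then $|U_j|\le1$. If $\mathbb E(\widehat g_j-G_j)^2\le\mathcal E^2$ for a number $G_j\ne0$, then*

$$
|U_j-\operatorname{sign}G_j|\le(2\mathcal E+\epsilon)/|G_j|.
$$

*Proof.* In Eq (3.2), write the random ratio as $Y=N/(\sqrt V+\epsilon)$, and put $a_i=\mathbb E[X_i^2/(V+\epsilon^2)]$.

For $i<l$, let $V'$ be $V$ with $X_i$ and $X_l$ exchanged. Then $V'-V$ is a nonnegative multiple of $X_l^2-X_i^2$, so

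$$
a_l-a_i=\tfrac12\,\mathbb E\Big[(X_l^2-X_i^2)\Big(\frac1{V+\epsilon^2}-\frac1{V'+\epsilon^2}\Big)\Big]\ge0.
$$

Jensen's inequality, this monotonicity and $\beta_1\le\beta_2$ give

$$
\mathbb EY^2\le(1-\beta_1)\sum_i\beta_1^ia_i\le(1-\beta_2)\sum_i\beta_2^ia_i\le1.
$$

Next,

$$
|G_j|Y-G_j=(N-G_j)+Y\big(|G_j|-\sqrt V-\epsilon\big).
$$

By the triangle inequality, both $N-G_j$ and $\sqrt V-|G_j|$ have $L^2$ norm at most $\mathcal E$. Taking expectations and applying Cauchy–Schwarz proves the claim. For $\tau=0$, use the same identity with $N=g_j$ and $V=S_j\ge g_j^2$. ∎

### E.3 Proof of Theorem 5.1

**A field with the required signs.** Fix $q\le1/48$ as in Lemma E.1. We first show that $\max_j\xi_je_j\ge c\|e\|^2$.

Regard $k$ as a free variable in the compact set where $\|e\|=1$, $|k|\le q$, and either $k=-q$ or $z\ge r/6$. By homogeneity and compactness, it suffices to find one positive product at each point of this set.

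- If $r=0$, then $\xi_3z=z^2>0$. Assume $r>0$ in the other cases.
- If $k=-q$, then $\xi_1x+\xi_2y=q(x^2+y^2)>0$.
- If $z\ge r/6$ and $m<r/12$, then $\xi_3z=z(z-2m)>0$.
- If $m\ge r/12$, then $|xy|\ge r^2/24>qr^2$. One of $\xi_1x=xy-kx^2$ and $\xi_2y=-xy-ky^2$ is positive.

For a large constant $K$ and a small constant $\nu>0$, define

$$
\widetilde G_j=\xi_j\Big(1+K\frac{(\xi_je_j)_+}{\|e\|^2}\Big),\qquad G=\frac{\nu^2\|e\|^2}{\langle\widetilde G,e\rangle}\,\widetilde G,\qquad G(0)=0.
$$

Taking $K$ large ensures $\langle\widetilde G,e\rangle\ge\|e\|^2$. Then $G_j$ has the sign of $\xi_j$, $|G_j|\asymp|\xi_j|$, and $\langle G,e\rangle=\nu^2\|e\|^2$.

Since $\|\nabla k\|\le C/r$ almost everywhere, $\xi$ is Lipschitz. The factors multiplying $\xi_j$ are bounded and have gradients $O(1/\|e\|)$, so $G$ is Lipschitz too. Taking $\nu$ small gives $4\|G\|^2\le\langle G,e\rangle$.

Apply Lemma C.1 with a small absolute $\kappa$ and $n=\lceil(\kappa\rho)^{-2}\rceil$. The response length is $O(\rho^{-2})$, and $\mathcal E\le C\kappa\|e\|$ on the shell, with $C$ independent of $\kappa$.

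**Diagnostics.** Lemma A.1 gives $\mu\ge\lambda^2$. By Eqs (C.1) and (C.2), for small $\kappa$,

$$
\langle\nabla\mathcal L,g\rangle\ge\nu^3\|e\|\tanh(\nu\|e\|)-C\kappa\|e\|^2\ge c\|e\|^2.
$$

Since $1+\alpha=\langle\nabla\mathcal L,g\rangle/\|g\|^2$ and $\|g\|\le\|e\|$, statement 1 follows.

**Dynamics.** If $|\xi_j|\ge q^2\|e\|$, then $|G_j|\ge c\|e\|$, with $c$ independent of $\kappa$. For small $\kappa$ and $\epsilon/\rho$, Lemma E.2 gives $|U_j|\le1$ on the shell, and $|U_j-\operatorname{sign}\xi_j|\le q^2/2$ at such points. Thus Eq (E.1) holds, even after adding a weight-decay term of norm at most $q^2/2$.

The condition $|z(0)|\le10r(0)$ holds whenever $|z(0)|\le10\rho/\sqrt{101}$. The height of a uniform point on the sphere is uniformly distributed, so this band contains a fraction $10/\sqrt{101}>0.99$ of the sphere. Lemma E.1 and the loss bounds of Lemma A.1 prove statement 2. ∎
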